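# Approximating Instantaneously Constrained Reinforcement Learning over Stationary Policies in Finite MDPs Is $\Sigma_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the complexity of approximately solving the Instantaneously Constrained Reinforcement Learning (ICRL) problem over stationary policies, for finite and explicitly given Markov Decision Processes (MDPs). Li, Fridovich-Keil, Sojoudi and Tomlin proved strong duality for this problem when the cumulative constraint implies the instantaneous ones. We remove that assumption. For every $\delta\in(0,1/2)$, it is then $\Sigma_2^p$-hard to tell whether some stationary policy is unsafe with probability at most $\delta$ at all times, or every stationary policy is unsafe with probability at least $1-\delta$ at some time. This holds with two actions and one constraint, and also against policies with any fixed number of memory states. It is likewise $\Sigma_2^p$-hard to tell whether the duality gap is zero or nearly the whole reward range, even with a strictly feasible policy and time-varying multipliers. In the other direction, a stationary policy that is safe over a singly exponential horizon can be pruned into one that is nearly safe forever. This places the approximate problem in $\Sigma_2^p$ and matches the lower bound.**

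## I. Introduction

A safety requirement in reinforcement learning (RL) may be imposed on a discounted sum of costs, or separately at each time step. The first choice gives a Constrained Markov Decision Process (CMDP). A finite CMDP is a linear program [1], and strong duality holds in considerable generality [2].

Li, Fridovich-Keil, Sojoudi and Tomlin [3] study the second choice, with stationary randomized policies and a bound on the expected cost at every time. They prove strong duality, show that a constant multiplier suffices, and derive an Augmented Lagrangian algorithm. Their Assumption 1 requires every policy that meets the cumulative constraint to meet all the instantaneous constraints, so that the problem is again a CMDP. Their Remark 1 asks for a characterization of strong duality in restricted policy classes.

In verification, such constraints are known as distributional safety. Deciding them exactly is at least as hard as the Positivity problem for linear recurrences, even without control [4]. Some variants in which the initial distribution is not fixed are decidable [5]. For a fixed initial distribution, the method of [6] synthesizes stationary policies, but it is complete only relative to the existence of an affine invariant.

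Less is known about approximation. Uncontrolled chains can be verified approximately [7], and their isolation problem is coNP-hard [8]. The closest result we know of for MDPs is [9], which concerns an upper bound on the entropy of the state distribution at each time. It proves NP-hardness, under randomized reductions, for some small constant error, and it covers stationary policies. NP-hardness is also known for deterministic policies in CMDPs [10], for stochastic controllers under partial observation [11], and for almost-sure anytime budgets [12].

We show that for finite MDPs and stationary policies, approximate ICRL is complete for $\Sigma_2^p$, the second level of the polynomial hierarchy. The lower bound uses a single linear constraint and has the largest possible gap, $\delta$ against $1-\delta$. The same instances show that strong duality has no efficiently testable characterization unless the hierarchy collapses. To our knowledge, the upper bound is the first complete procedure for the approximate problem over stationary policies in arbitrary finite MDPs.

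Section II states the problem. Section III gives the lower bounds, Section IV gives the upper bound, and Section V concludes. All proofs are in the Appendix.

## II. From Exact to Approximate Constraints

We consider an MDP $(\mathcal Z,\mathcal A,\gamma,r,p,p_0)$ with $n=|\mathcal Z|$ states and $m=n|\mathcal A|$ state-action pairs. Here $\gamma\in(0,1)$ is the discount factor, $p$ is the transition kernel, and $p_0$ is the initial distribution. The reward $r(z,a)$ lies in $[0,1]$, and the constraint function $g(z,a)$ lies in $[-1,1]$. All data are rational and listed in binary.

As in [3], a policy $\pi$ is stationary unless we say otherwise, meaning that $a_t\sim\pi(\cdot|z_t)$. Write

$$J(\pi)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r(z_t,a_t)\,\Big|\,\pi\Big],\qquad G_t(\pi)=\mathbb E[g(z_t,a_t)\,|\,\pi].$$

The ICRL problem and its Lagrangian dual have the values

$$p^*=\sup\{J(\pi): G_t(\pi)\le0\ \ \forall t\ge0\},\tag{1}$$

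$$d^*=\inf_{\{\lambda_t\}}\ \sup_\pi\Big[J(\pi)+(1-\gamma)\sum_{t\ge0}\gamma^t\lambda_tG_t(\pi)\Big],\tag{2}$$

where $\lambda_t\le0$ and $\sum_t\gamma^t|\lambda_t|<\infty$.

For a set $\mathcal B$ of unsafe states, let $\mathrm{Risk}_t(\pi)=\Pr(z_t\in\mathcal B\,|\,\pi)$. The choice $g=\mathbf 1_{\mathcal B}-\theta$ gives the chance constraint $\mathrm{Risk}_t(\pi)\le\theta$.

**Example 1.** *The agent starts in a safe state. It may stay there with reward $0$, or leave for an unsafe absorbing state and earn reward $1$ from that step on. Let $\theta=1/2$. Any positive probability of leaving drives the risk to $1$, so $p^*=0$. The two deterministic policies have average reward $1/2$ and average risk at most $1/2$ at every time. Averaging the bracket in (2) over them gives $d^*\ge1/2$.* ■

Strong duality can therefore fail without Assumption 1 of [3]. To ask whether some other method could succeed, we allow an error in both the reward and the constraint.

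**Problem 1** (Approximate ICRL). *Given an MDP, a constraint function $g$, and rationals $v\in[0,1]$ and $\varepsilon\in(0,1)$, distinguish between the following cases.*

- *Yes: some stationary $\pi$ has $J(\pi)\ge v$ and $G_t(\pi)\le0$ for all $t$.*
- *No: no stationary $\pi$ has $J(\pi)\ge v-\varepsilon$ and $G_t(\pi)\le\varepsilon$ for all $t$.*

Recall that $\Sigma_2^p$ consists of the languages defined by a condition "there is $u$ such that for all $w$ a polynomial-time test accepts", with $u$ and $w$ of polynomial length. A promise problem is in $\Sigma_2^p$ if such a language contains all its Yes instances and none of its No instances.

## III. Hardness of Safety and of Strong Duality

Our lower bound also covers a bounded augmentation of the state. A *policy with $R$ memory states* keeps a memory in $\{1,\dots,R\}$, initialized arbitrarily. It draws the action and the next memory from a distribution that depends only on the current state and memory. Stationary policies are the case $R=1$.

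**Proposition 1.** *Fix a rational $\delta\in(0,1/2)$ and an integer $R\ge1$. Given a finite MDP with two actions and an unsafe set $\mathcal B$, it is $\Sigma_2^p$-hard to distinguish between the following cases.*

*(a) Some deterministic stationary policy has $\mathrm{Risk}_t\le\delta$ for all $t$.*

*(b) Every policy with $R$ memory states has $\mathrm{Risk}_t\ge1-\delta$ for some $t$.*

*Moreover, every instance produced by the reduction has a finite family of deterministic stationary policies whose average risk is at most $\delta$ at every time.*

The answer $1/2$ always estimates $\inf_\pi\sup_t\mathrm{Risk}_t(\pi)$ within $1/2$. By Proposition 1, achieving any smaller constant error is $\Sigma_2^p$-hard.

In the reduction, the policy plays the existential quantifier and the time index plays the universal one. Reading an assignment from the residues of $t$ modulo primes is an idea of Stockmeyer and Meyer [13]. The use of probabilistically checkable proofs and codes to create gaps in the polynomial hierarchy follows [14, 15].

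The main obstacle is randomization. By the last sentence of Proposition 1, a random choice made once and then remembered is always safe. We therefore make the agent repeat its choice many times, with each choice causing a different delay. The elapsed time records whether the choices were consistent. The policy cannot read this record, but the phase at which the agent enters a cycle depends on it, and we use the phase to penalize inconsistency.

**Proposition 2.** *Fix rationals $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. Consider two-action instances of (1) with $g=\mathbf 1_{\mathcal B}-\delta$, given together with a stationary policy that has $G_t=-\delta$ for all $t$. It is $\Sigma_2^p$-hard to distinguish*

$$p^*=d^*=1\qquad\text{from}\qquad p^*\le2\delta\ \text{ and }\ d^*=1.$$

**Remark 1.** *Proposition 2 limits the possible answers to Remark 1 of [3]. Suppose that a necessary and sufficient condition for strong duality over stationary policies could be tested in $\Pi_2^p$, which contains NP and coNP. Then the polynomial hierarchy would collapse. By Proposition 1, it would also collapse if Problem 1 could be solved in polynomial time with calls to an MDP solver or a mixed-integer linear programming solver.*

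**Remark 2.** *The hard instances contain periodic classes, and the degree of the polynomial bounding their size depends on $\delta$ and $R$. We make no hardness claim for ergodic MDPs or for policies with unrestricted memory.*

## IV. Finite-Horizon Analysis

An upper bound is not immediate. A stationary policy may use arbitrarily small probabilities, so its first violation may come arbitrarily late.

**Example 1** (Continued). *The policy that leaves with probability $1/(2T)$ is safe for $T$ steps, although its risk tends to $1$. Hence no finite horizon certifies every policy. However, deleting the rare action makes this policy safe forever, at little cost in reward.* ■

Such a repair is always possible. We call $\pi'$ a *pruning* of $\pi$ if it is obtained by setting some action probabilities to zero and renormalizing. Let $p_{\min}$ be the smallest positive transition probability of the MDP. For $\varepsilon\in(0,1)$, define

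$$Q=\Big\lceil\frac{8m}{\varepsilon\,p_{\min}(1-\gamma)}\Big\rceil,\qquad L=Q^{n+11},\qquad T(\varepsilon)=L^{m+1}.\tag{3}$$

**Proposition 3.** *Let $\pi$ be a stationary policy with $G_t(\pi)\le\theta$ for all $t<T(\varepsilon)$. Then some pruning $\pi'$ of $\pi$ satisfies*

$$J(\pi')\ge J(\pi)-\varepsilon,\qquad G_t(\pi')\le\theta+\varepsilon\quad\forall t\ge0.$$

The horizon does not depend on $\pi$, and it has polynomially many digits. The proof separates time scales, in the spirit of the theory of metastability [16]. Its key estimate is linear in the current time scale, which keeps the horizon singly exponential after repeated deletions.

**Remark 3.** *A horizon of $2^{n^{\Omega(1)}}$ is necessary for every $\varepsilon<1/2$. Start uniformly on $k$ cycles whose lengths are the first $k$ primes, and let the cycle of length $\ell$ be unsafe when $\ell$ divides $t+1$. This chain has $O(k^2\log k)$ states. Its risk is at most $1/2$ while $t+1\le2^{k/2}$, and it equals $1$ at a later time.*

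**Proposition 4.** *Problem 1 is in $\Sigma_2^p$, even when $\varepsilon$ is given in binary. It is $\Sigma_2^p$-hard for every fixed rational $\varepsilon\in(0,1)$.*

## V. Conclusion

Under Assumption 1 of [3], a finite ICRL problem is a linear program. Without that assumption, approximating it over stationary policies is $\Sigma_2^p$-complete at every fixed nontrivial accuracy, and recognizing strong duality is $\Sigma_2^p$-hard even under strict feasibility. Unless the hierarchy collapses, efficient extensions of the Augmented Lagrangian method must therefore restrict the MDP or change the policy class. It remains to identify the weakest restrictions that suffice.

## Appendix

The proof of Proposition 1 relies on two published results.

*List decoding* [17]. Let $\beta>0$, and let $\Gamma$ be an alphabet whose size $q$ is a sufficiently large fixed power of two. There is an injective polynomial-time encoding $\mathrm{Enc}:\{0,1\}^k\to\Gamma^N$ with the following property. Given $x\in\Gamma^N$, one can list in deterministic polynomial time all $u$ such that $\mathrm{Enc}(u)$ agrees with $x$ in at least $\beta N$ positions.

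*Proofs of proximity* [18, 19]. For every $\beta>0$, a polynomial-time algorithm turns a Boolean circuit into a list of tests, each reading a constant number of bits of a pair (input, proof). Every satisfying input has a proof that passes all the tests. If a pair passes more than a fraction $\beta$ of the tests, then its input is within relative Hamming distance $\beta$ of a satisfying input.

We reduce from the following $\Sigma_2^p$-complete problem [13]. Given a circuit $\psi$, decide whether there is $u$ with $\psi(u,w)=0$ for all $w$. If there is, we call $\psi$ *positive*.

**Lemma 1.** *Fix $\xi\in(0,1)$ and $R\ge1$. There are constants $c$ and $q=2^b\ge R/\xi$ for which the following holds, with $\Gamma=\{0,\dots,q-1\}$. From $\psi$ one can compute in polynomial time functions $F_{ij}$, for $1\le i\le N$ and $1\le j\le M$. Each maps $y\in\{0,1\}^W$ to a subset of $\Gamma$ of size at most $R$ and reads at most $c$ bits of $y$. Furthermore:*

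*(i) If $\psi$ is positive, some $x\in\Gamma^N$ satisfies $\Pr_{i,j}[x_i\in F_{ij}(y)]\le\xi$ for every $y$, where $i$ and $j$ are independent and uniform.*

*(ii) Otherwise, for all $x^1,\dots,x^R\in\Gamma^N$ there is $y$ with $F_{ij}(y)=\{x^1_i,\dots,x^R_i\}$ for all $i,j$.*

*The number $N$ can be made larger than any prescribed constant.*

*Proof.* Let $\beta=\xi/(2R)$, and take the code above with $q=2^b\ge R/\xi$. Padding $u$ with unused bits makes $N$ large. Let $\mathcal L$ be the set of words $x\in\Gamma^N$ such that every $u$ on the list of $x$ has some $w$ with $\psi(u,w)=1$. A polynomial-size circuit verifies membership in $\mathcal L$, given these strings $w$ as a witness.

Modify the circuit so that its input consists of copies of $x$, which it checks to be equal, followed by the witness. Use enough copies to fill at least half of the input. Apply the proof of proximity with parameter $\beta/(2b)$, read all copies from a single word $x$, and regard the witness as part of the proof. This gives $M$ tests. Every word of $\mathcal L$ has a proof that passes all of them. If a pair passes more than a fraction $\beta$ of them, its word differs from a word of $\mathcal L$ in at most $\beta N$ bits, and hence in at most $\beta N$ symbols.

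Let $y$ consist of $R$ pairs, each made of a word and a proof. Let $F_{ij}(y)$ be the set of $i$-th symbols of those words whose pair passes test $j$.

If $\psi$ is not positive, then $\mathcal L=\Gamma^N$, which gives (ii). If $\psi(u,\cdot)\equiv0$, take $x=\mathrm{Enc}(u)$. Every word of $\mathcal L$ agrees with $x$ in fewer than $\beta N$ positions. So each pair in $y$ either passes at most a fraction $\beta$ of the tests, or has a word that agrees with $x$ in at most $2\beta N$ positions. The probability in (i) is therefore at most $2\beta R=\xi$. □

*Proof of Proposition 1.* Let $\xi=\delta/3$, and fix an integer $h\ge2$ with $(1-\xi)^h\le\xi$. Apply Lemma 1 with $N\ge2h^q/\xi$.

Let $\ell_0,\dots,\ell_W$ be the first $W+1$ primes greater than $N$. For an integer $t$, define $y(t)\in\{0,1\}^W$ by setting $y(t)_s=1$ exactly when $\ell_s$ divides $t$. Let $d_{ij}$ be the product of $\ell_0$ and the primes of the bits read by $F_{ij}$. Then $d_{ij}$ is polynomially bounded, and $F_{ij}(y(t))$ depends only on $t$ modulo $d_{ij}$. Put $e_i=b+i$.

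*The MDP.* For each $i$ there is a binary tree of depth $b$ whose leaves are labeled by $\Gamma$. The agent starts at the root of a uniformly chosen tree. At an internal node, the two actions select the two children. At all other states the action has no effect. At leaf $a$ of tree $i$, one of two things happens.

- With probability $1-\xi$ the agent *loops*. It follows a deterministic path back to the root, whose length makes the whole round trip take $e_ih^a$ steps.
- With probability $\xi$ the agent *exits*. An index $j$ is drawn uniformly, and the agent enters a deterministic cycle with states $(i,j,a,\tau)$, $\tau\in\mathbb Z/d_{ij}\mathbb Z$. It enters at $\tau=b+1$, and $\tau$ increases by one at each step.

Only cycle states can be unsafe. Let $\mathcal S_a=\{l\,h^a:0\le l<h\}$. The state $(i,j,a,\tau)$ is unsafe if there is an integer $S$ with $0\le S<h^q$ such that

$$\ell_0\mid\tau+e_iS\qquad\text{and}\qquad\Big(S\notin\mathcal S_a\ \text{ or }\ a\in F_{ij}\big(y(\tau+e_iS)\big)\Big).\tag{4}$$

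This condition is well defined modulo $d_{ij}$, and the MDP can be built in polynomial time.

Call a trajectory *short* if it loops fewer than $h$ times. Under any policy, this has probability at least $1-\xi$. Suppose that a short trajectory loops at leaves $a_1,\dots,a_l$ and exits at leaf $a$. Put $S^*=h^{a_1}+\dots+h^{a_l}$. The base-$h$ digits of $S^*$ count the loops at each leaf. Hence $S^*<h^q$, and $S^*\in\mathcal S_a$ if and only if every loop was at leaf $a$. The trajectory enters its cycle at time $e_iS^*+b+1$. From then on, its position at time $t$ satisfies

$$\tau+e_iS^*\equiv t\pmod{d_{ij}}.\tag{5}$$

*Deterministic policies.* For $x\in\Gamma^N$, let $\pi_x$ be a deterministic stationary policy that leads to leaf $x_i$ in tree $i$. Fix $t$, and consider a short trajectory of $\pi_x$ that is unsafe at time $t$. Let $S$ satisfy (4). We have $a=x_i$ and $S^*\in\mathcal S_a$.

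If $S=S^*$, then (4) and (5) give $x_i\in F_{ij}(y(t))$.

Otherwise $\ell_0$ divides $t+e_i\Delta$, where $\Delta=S-S^*$ and $0<|\Delta|<h^q<\ell_0$. Each such $\Delta$ is invertible modulo $\ell_0$, and the numbers $e_i$ are distinct modulo $\ell_0$. So each $\Delta$ admits at most one $i$. Thus $i$ lies in a set of at most $2h^q\le\xi N$ indices that depends only on $t$.

Adding the probability that the trajectory is not short, we obtain

$$\mathrm{Risk}_t(\pi_x)\le2\xi+\Pr_{i,j}\big[x_i\in F_{ij}(y(t))\big].\tag{6}$$

If $\psi$ is positive, Lemma 1(i) and (6) give case (a). For any $\psi$, averaging (6) over the $q$ constant words $x=(a,\dots,a)$ gives at most $2\xi+R/q\le\delta$. This proves the last sentence of the proposition.

*Policies with $R$ memory states.* Suppose that $\psi$ is not positive, and fix such a policy. When the agent is at the root of tree $i$ with memory $k$, the law of the next leaf depends only on $(i,k)$. Let $x_i^k$ be a most likely leaf under this law, and let $X_i=\{x_i^1,\dots,x_i^R\}$. At every visit to the root, whatever the past, each leaf outside $X_i$ has probability at most $1/2$.

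Call a trajectory *evasive* if all the leaves it visits are one and the same leaf outside $X_i$. The probability of being evasive with exactly $l$ loops is at most $\xi2^{-l}$, since the first leaf must be repeated $l$ times and the agent must then exit. So a trajectory is evasive with probability at most $2\xi$.

By Lemma 1(ii), there is $y$ with $F_{ij}(y)=X_i$ for all $i,j$. By the Chinese remainder theorem, there is $t\ge e_Nh^q+b+1$ with $\ell_0\mid t$ and $y(t)=y$. At this time every short trajectory is in its cycle.

If a short trajectory is not evasive, then $S^*\notin\mathcal S_a$ or $a\in X_i$. By (5), condition (4) then holds with $S=S^*$. Therefore $\mathrm{Risk}_t\ge1-3\xi=1-\delta$, which is case (b). □

*Proof of Proposition 2.* Take the instance of Proposition 1 with $R=1$, and give reward $1$ to all its states. Add a new, safe initial state with two actions. The action *enter* has reward $1$ and leads to the old initial distribution. The action *decline* has reward $0$ and leads to a safe absorbing state with reward $0$. Declining gives $G_t=-\delta$ for all $t$. A policy that enters with probability $\alpha$ has $J=\alpha$.

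In case (a), $p^*=1$. In case (b), feasibility requires $\alpha(1-\delta)\le\delta$, so $p^*\le2\delta$.

In both cases, extend the policies of the family in Proposition 1 by the action *enter*. Each has $J=1$, and their average $G_t$ is nonpositive for every $t$. For any multipliers, the average of the bracket in (2) over this family is therefore at least $1$. Hence $d^*\ge1$, and the choice $\lambda\equiv0$ gives $d^*=1$. □

The proof of Proposition 3 needs two lemmas. The first adapts the path method for nonreversible chains [20] to periodic chains.

**Lemma 2.** *Let $P$ be an irreducible chain on at most $n$ states with stationary law $\mu$. Suppose that $\mu(z)P(z,z')\ge1/H$ whenever $P(z,z')>0$. Let $|f|\le2$, and let $f$ have $\mu$-mean zero on each cyclic class. Then, with $k=n^3$,*

$$\|P^tf\|_\infty\le2\sqrt H\,\exp\Big(-\frac{\lfloor t/k\rfloor}{4kH}\Big).$$

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(\mu)$. For every function $\varphi$,

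$$\|\varphi\|^2-\|P\varphi\|^2=\sum_{z,z'}\mu(z)P(z,z')\big(\varphi(z')-P\varphi(z)\big)^2.$$

Take a path $z_0,\dots,z_k$ of positive probability. For $1\le i\le k$, apply the identity to $\varphi=P^{k-i}f$ and keep only the term of the edge $(z_{i-1},z_i)$. Summing over $i$ and using the Cauchy–Schwarz inequality gives

$$\big(f(z_k)-P^kf(z_0)\big)^2\le kH\big(\|f\|^2-\|P^kf\|^2\big).\tag{7}$$

Let $d\le n$ be the period. On each cyclic class $P^d$ is primitive, so by Wielandt's theorem [21] its powers of order at least $n^2$ are positive. Since $k\ge dn^2$, the endpoint $z_k$ can be any state of the cyclic class reached from $z_0$ in $k$ steps. As $f$ has mean zero on that class, the right side of (7) also bounds $(P^kf(z_0))^2$. Averaging over $z_0$ and rearranging,

$$\|P^kf\|^2\le\frac{kH}{1+kH}\|f\|^2\le e^{-1/(2kH)}\|f\|^2.$$

The operator $P$ does not increase the norm, and it preserves the property of having mean zero on each cyclic class. We may therefore iterate this bound. Finally, $\mu(z)\ge1/H$ gives $\|\varphi\|_\infty\le\sqrt H\|\varphi\|$. □

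Let $\eta=\varepsilon/(8m)$. Call a stationary policy $\sigma$ *$s$-active* if the following holds for every pair with $\sigma(a|z)>0$: starting from $z$, the pair $(z,a)$ is used at some time in $\{0,\dots,s-1\}$ with probability at least $\eta$.

**Lemma 3.** *Let $\sigma$ be $s$-active, where $1\le s\le L^m$. Then for every $t$ there is $t'<Ls$ with $|G_t(\sigma)-G_{t'}(\sigma)|\le\varepsilon/2$.*

*Proof.* Let $P$ be the chain induced by $\sigma$, and put $H=Q^{n+1}s$. By (3), we have $n\le m\le Q/8$ and $1/Q\le\varepsilon/8$.

Starting from $z$, any given edge of $P$ out of $z$ is traversed within $s$ steps with probability at least $\eta p_{\min}\ge1/Q$. Consider a path from $z$ with at most $n$ edges. By the strong Markov property, its last edge is traversed within $ns$ steps with probability at least $Q^{-n}$. This has two consequences.

First, from any state, the expected time to reach a recurrent class is at most $nsQ^n\le H$. So the chain is in a recurrent class at time $QH$, except with probability at most $\varepsilon/8$.

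Second, start in a recurrent class from its stationary law $\mu$. The expected number of traversals of an edge $(z,z')$ of that class in $ns$ steps is $ns\,\mu(z)P(z,z')$, and it is at least $Q^{-n}$. So Lemma 2 applies to the class with this $H$.

On each recurrent class, write $\sum_a\sigma(a|z)g(z,a)=\bar g(z)+f(z)$, where $\bar g$ is the $\mu$-average over the cyclic class of $z$. Then $P^t\bar g$ depends only on $t$ modulo $n!$. Also $H\le Q^{14m^2}\le e^{Q^3/4}$. For $t\ge Q^9H$, we have $\lfloor t/k\rfloor/(4kH)\ge Q^9/(8n^6)\ge Q^3$, so Lemma 2 gives

$$\|P^tf\|_\infty\le2e^{Q^3/8-Q^3}\le\varepsilon/8.$$

Now let $t,t'\ge(Q+Q^9)H$ be congruent modulo $n!$. Conditioning on the state at time $QH$ gives

$$|G_t(\sigma)-G_{t'}(\sigma)|\le2\cdot\frac\varepsilon8+2\cdot\frac\varepsilon8=\frac\varepsilon2.$$

Since $(Q+Q^9)H+n!\le Q^{10}H=Ls$, every $t\ge Ls$ has such a partner $t'<Ls$. For $t<Ls$, take $t'=t$. □

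*Proof of Proposition 3.* Let $s_i=L^{m-i}$ and $\sigma_0=\pi$. We construct prunings $\sigma_i$ of $\pi$ with the following invariant: the laws of the first $Ls_i$ state-action pairs under $\sigma_i$ and under $\pi$ are within $i\eta$ in total variation.

If $\sigma_i$ is $s_i$-active, we stop. Otherwise, some pair $(z,a)$ in its support is used within $s_i$ steps from $z$ with probability less than $\eta$. The same bound holds from $p_0$, by the strong Markov property at the first visit to $z$. Also $\sigma_i(a|z)<\eta<1$, so we may delete this pair and renormalize. Call the result $\sigma_{i+1}$.

The trajectories of $\sigma_i$ and $\sigma_{i+1}$ can be coupled to agree until $\sigma_i$ uses $(z,a)$. Their first $s_i=Ls_{i+1}$ pairs thus differ with probability less than $\eta$, and the invariant is preserved.

Each step deletes a pair and each state keeps an action, so we stop at some $i\le m-1$. Let $\pi'=\sigma_i$. For $t<Ls_i\le T(\varepsilon)$, the invariant gives $G_t(\pi')\le\theta+2m\eta=\theta+\varepsilon/4$. By Lemma 3, $G_t(\pi')\le\theta+\varepsilon$ for all $t$. Finally, $Ls_i\ge Q$, so

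$$|J(\pi')-J(\pi)|\le m\eta+\gamma^Q\le\varepsilon/8+e^{-8/\varepsilon}\le\varepsilon/4.\qquad\square$$

*Proof of Proposition 4.* For hardness, choose a rational $\delta>0$ with $1-2\delta>\varepsilon$. Apply Proposition 1 with $R=1$, and set $g=\mathbf 1_{\mathcal B}-\delta$, $r\equiv0$ and $v=0$. Case (a) gives a Yes instance, and case (b) gives a No instance.

For membership, let $T=T(\varepsilon/4)$ and $U=\lceil8|\mathcal A|T/\varepsilon\rceil$. Both have polynomially many digits. Consider a policy $\sigma$ whose probabilities are multiples of $1/U$. Its reward $J(\sigma)$ can be computed exactly by solving a linear system. For $t<T$ given in binary, repeated squaring with $O(\log(nT/\varepsilon))$ digits yields a number $\widehat G_t(\sigma)$ within $\varepsilon/8$ of $G_t(\sigma)$. Both computations take polynomial time. Hence the condition

$$\exists\,\sigma\ \ \forall\,t<T:\qquad J(\sigma)\ge v-\varepsilon/2\ \text{ and }\ \widehat G_t(\sigma)\le\varepsilon/2,\tag{8}$$

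with $\sigma$ ranging over these policies, defines a language in $\Sigma_2^p$.

On a Yes instance, round a witnessing policy to multiples of $1/U$, changing each action distribution by at most $|\mathcal A|/U$ in total variation. The law of the first $T$ pairs changes by at most $\varepsilon/8$. So $G_t\le\varepsilon/4$ for $t<T$, and $J$ decreases by at most $\varepsilon/8+\gamma^T\le\varepsilon/4$. Thus (8) holds.

Conversely, if $\sigma$ witnesses (8), then $G_t(\sigma)\le5\varepsilon/8$ for $t<T$. Proposition 3 gives a stationary policy with $J\ge v-3\varepsilon/4$ and $G_t\le7\varepsilon/8$ for all $t$. So the instance is not a No instance. □

## References

[1] E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

[2] S. Paternain, L. Chamon, M. Calvo-Fullana, and A. Ribeiro. "Constrained reinforcement learning has zero duality gap". *NeurIPS*. 2019.

[3] J. Li, D. Fridovich-Keil, S. Sojoudi, and C. J. Tomlin. "Augmented Lagrangian method for instantaneously constrained reinforcement learning problems". *IEEE CDC*. 2021.

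[4] S. Akshay, T. Antonopoulos, J. Ouaknine, and J. Worrell. "Reachability problems for Markov chains". *Information Processing Letters* 115.2 (2015).

[5] S. Akshay, B. Genest, and N. Vyas. "Distribution-based objectives for Markov decision processes". *LICS*. 2018.

[6] S. Akshay, K. Chatterjee, T. Meggendorfer, and Đ. Žikelić. "MDPs as distribution transformers: Affine invariant synthesis for safety objectives". *CAV*. 2023.

[7] M. Agrawal, S. Akshay, B. Genest, and P. S. Thiagarajan. "Approximate verification of the symbolic dynamics of Markov chains". *Journal of the ACM* 62.1 (2015).

[8] R. Chadha, D. Kini, and M. Viswanathan. "Decidable problems for unary PFAs". *QEST*. 2014.

[9] S. Akshay, R. Goyal, A. Neeraje, and P. Srivastava. "Entropy objectives in Markov decision processes". *arXiv:2606.21726* (2026).

[10] E. A. Feinberg. "Constrained discounted Markov decision processes and Hamiltonian cycles". *Mathematics of Operations Research* 25.1 (2000).

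[11] N. Vlassis, M. L. Littman, and D. Barber. "On the computational complexity of stochastic controller optimization in POMDPs". *ACM Transactions on Computation Theory* 4.4 (2012).

[12] J. McMahan and X. Zhu. "Anytime-constrained reinforcement learning". *AISTATS*. 2024.

[13] L. J. Stockmeyer and A. R. Meyer. "Word problems requiring exponential time". *STOC*. 1973.

[14] K.-I. Ko and C.-L. Lin. "On the complexity of min-max optimization problems and their approximation". *Minimax and Applications*. Kluwer, 1995.

[15] E. Mossel and C. Umans. "On the complexity of approximating the VC dimension". *Journal of Computer and System Sciences* 65.4 (2002).

[16] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[17] V. Guruswami and M. Sudan. "List decoding algorithms for certain concatenated codes". *STOC*. 2000.

[18] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. "Robust PCPs of proximity, shorter PCPs, and applications to coding". *SIAM Journal on Computing* 36.4 (2006).

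[19] I. Dinur and O. Reingold. "Assignment testers: Towards a combinatorial proof of the PCP theorem". *SIAM Journal on Computing* 36.4 (2006).

[20] J. A. Fill. "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process". *Annals of Applied Probability* 1.1 (1991).

[21] R. A. Horn and C. R. Johnson. *Matrix Analysis*. 2nd ed. Cambridge University Press, 2013.
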